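\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conclusion}[theorem]{Conclusion}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{Random Search With $m$ Peaks: Expected Improvement Estimation\\
And A Sharp Threshold At Dimension $8m-4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random search is a standard way to tune hyperparameters, and deciding when to stop it calls for an estimate of the gain from one more iteration. Navon and Bronstein estimate this gain from the $k$ accuracies seen so far. However, their error bound is larger than the gain itself. In this paper, we determine when an error smaller than the gain is possible. We let the accuracy be a smooth function of $d$ hyperparameters with at most $m$ nondegenerate peaks near its maximum. We show that the expected improvement can be estimated from the accuracies with uniformly vanishing relative error if and only if $d\ge 8m-4$. For three times differentiable functions, the minimax relative error is of order $1$ below this threshold, $(\log k)^{-1/2}$ at the threshold, and $k^{-(d-8m+4)/(d(d+2))}$ above it. In particular, with two peaks and at most eleven hyperparameters, no estimator beats the constant $0$ by more than a constant factor. Finally, we find the minimax rate for estimating the best attainable accuracy, which has the same threshold.
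\end{abstract}

\section{Introduction}

Random search \citep{bergstra} trains a model on independently sampled hyperparameters and keeps the best result. Let $X_1,X_2,\ldots\in[0,1]$ be the accuracies, let $S(t)=P(X_1>t)$, and let $Y_k=\max_{i\le k}X_i$. The expected improvement from one more iteration, given the results so far and on average, is
\[
I_k=\E[Y_{k+1}-Y_k\mid X_1,\ldots,X_k]=\int_{Y_k}^\infty S\,dt,
\qquad
\Delta_{k+1}=\E I_k=\int_0^1S(1-S)^k\,dt .
\]
\citet{navon} estimate $\Delta_{k+1}$ by substituting the empirical distribution, and state an error bound of $O(\sqrt{\log k/k})$. They also argue for a lower bound of order $1/k$ by examining a plug-in estimate of $I_k$ for Gaussian accuracies. These rates leave the usefulness of such estimates open, for three reasons:
\begin{itemize}
\item We always have $\Delta_{k+1}\le\max_p p(1-p)^k\le 1/(ek)$. The constant $0$ therefore already has error $O(1/k)$.
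\item A stopping rule compares the gain with the cost of training, so it needs an error that is small relative to the gain.
\item A small relative error requires an assumption, since a rare excellent configuration may leave no trace in the sample.
\end{itemize}

The usual assumption is that the accuracy is nearly quadratic around its maximum. Near its endpoint $S$ is then a power law with exponent $d/2$, where $d$ is the number of hyperparameters that matter, and this law can be fitted and extrapolated \citep{zz,lourie25}. But $k$ iterations only come within about $k^{-2/d}$ of the best accuracy. Every other peak whose height is within that margin affects the gain to leading order.

In this work we allow $m$ peaks and find the minimax error up to constant factors, for every $d$ and $m$. The gain can be estimated from the accuracies with vanishing relative error exactly when $d\ge 8m-4$. Thus a higher dimension makes the problem solvable, and each additional peak requires eight more dimensions. Extra smoothness does not move the threshold.

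\subsection{Proof overview}

Put $\alpha=d/2$. Peaks of heights $\theta_j$ give $S(t)\approx\sum_jw_j(\theta_j-t)_+^\alpha$, so we must learn a measure with $m$ atoms. Two different measures of this kind can share their moments of orders $0,\ldots,\ell-1$, where $\ell=2m-1$, but then their moments of order $\ell$ differ. If all the atoms are within $k^{-1/\alpha}$ of each other, this difference can still change the gain by a constant factor.

Measure depth below the peaks in units of $k^{-1/\alpha}$. There are about $v^\alpha$ observations of depth comparable to $v$, and the moment of order $\ell$ changes their density by a fraction $v^{-\ell}$. The information about this moment is therefore of order
\[
\int_1^{R}v^{\alpha-1-2\ell}\,dv ,
\]
where $R\to\infty$ is the depth to which the quadratic approximation can be trusted. The integral diverges exactly when $\alpha\ge2\ell$, that is, when $d\ge8m-4$.

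For the upper bound we fit a measure by minimum distance. The main step is a deterministic inequality that converts a good fit at depth $R$ into a good fit at the top, however the atoms are clustered. At the threshold no single depth suffices, and we average over $\log k$ of them. For the lower bound we realize two measures with matching moments by smooth functions whose accuracy distributions coincide beyond depth $2R$.

\section{Related work}

The earlier work falls into three groups: tuning curves, endpoint estimation and finite mixtures. We take them in turn.

Tuning curves report the best accuracy as a function of the budget \citep{dodge}. \citet{lourie24} give distribution-free confidence bands for them. \citet{lourie25} derive the power law of a single quadratic peak, add Gaussian training noise, and fit this model to the observed scores in order to extrapolate the curve. We treat the noiseless case, with several peaks and with the error of the quadratic approximation taken into account.

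Endpoint estimation was applied to random search by \citet{dehaan}; see also \citet{zz}. For a single power law the change of behavior at exponent $2$, and the factor $\sqrt{\log k}$ that appears there, are classical \citep{woodroofe,hall,smith}. \citet{bae} reports the same exponent as a threshold in the allocation of restarts. This is the case $m=1$, $d=4$ of our threshold, and we claim no novelty for the endpoint rates when $m=1$. Lower bounds from two tails that differ only in a shrinking window go back to \citet{hallwelsh}.

Finite mixtures of smooth, strongly identifiable families with $m$ components can be estimated at the minimax rate $k^{-1/(4m-2)}$ \citep{hk}. \citet{wy} obtain this rate for Gaussian mixtures through moment comparison inequalities, proved by polynomial interpolation. We borrow minimum distance fitting, moment matching and interpolation from these two papers. Their theorems do not cover our setting, in which each component is singular at its endpoint and its shape is known only approximately and only near that endpoint. To our knowledge the threshold and the rates for $m\ge2$ are new.

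\section{Preliminaries}

\subsection{Functions with $m$ peaks}

The hyperparameters $h_1,h_2,\ldots$ are independent and uniform on $\cH=[0,1]^d$, and $X_i=f(h_i)$ for an unknown function $f$. Further hyperparameters that $f$ ignores do not change the law of $X_i$ and are not counted in $d$. We write $M=\max f$.

\begin{definition}\label{def}
Let $d,m\ge1$ be integers, $s>0$ and $L\ge1$. The class $\cF=\cF(d,m,s,L)$ consists of the continuous $f:\cH\to[0,1]$ with the following property. There are between $1$ and $m$ points $x_j$, the peaks, at distance at least $1/L$ from each other and from the boundary of $\cH$, and quadratic forms $q_j$ with $|x|^2/L\le q_j(x)\le L|x|^2$, such that for $\theta_j=f(x_j)$ and all $x\in\cH$,
\begin{align}
|f(x)-\theta_j+q_j(x-x_j)|&\le L|x-x_j|^{2+s}\quad\text{for every }j,\label{eq:taylor}\\
f(x)&\le\max_j\big\{\theta_j-|x-x_j|^2/L\big\}.\label{eq:growth}
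\end{align}
\end{definition}

In words, $f$ is nearly quadratic at each peak and is close to its maximum only near the peaks. Any number of lower local maxima is allowed. A $C^3$ function with at most $m$ global maxima, all interior and nondegenerate, lies in $\cF(d,m,1,L)$ for some $L$.

Throughout, $c$ and $C$ are positive constants that depend only on $d,m,s,L$, and $k$ is large in terms of these parameters. The symbol $\asymp$ means equality up to such constants. We put
\begin{equation}\label{eq:notation}
\alpha=\frac d2,\qquad \gamma=\frac s2,\qquad \ell=2m-1,\qquad \delta=k^{-1/\alpha},\qquad R=\delta^{-2\gamma/(\alpha+2\gamma)} .
\end{equation}
Then $k\delta^\alpha=1$ and $(R\delta)^\gamma=R^{-\alpha/2}$. For a finitely supported signed measure $\mu$ on $\mathbb R$ let
\[
\Lambda_\mu(t)=\int(\theta-t)_+^\alpha\,d\mu(\theta).
\]

\begin{lemma}\label{lem:tail}
There is an integer $A=A(d,L)\ge2$ such that the following holds for every $f\in\cF$. Some measure $\nu$, which is a sum of at most $m$ point masses with weights in $[1/A,A]$ and has largest atom $M$, satisfies
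\begin{equation}\label{eq:tail}
|S(t)-\Lambda_\nu(t)|\le C(M-t)_+^{\alpha+\gamma}\qquad\text{for all }t\in\mathbb R .
\end{equation}
Moreover $S(M-u)\le Cu^\alpha$ for $u\ge0$, and $S(M-u)\ge cu^\alpha$ for $0\le u\le1$. Consequently
\begin{equation}\label{eq:size}
P(M-Y_k>\delta x)\le e^{-cx^\alpha}\ \ (x\ge0),\qquad \E[M-Y_k]\asymp\delta,\qquad \Delta_{k+1}\asymp\delta/k .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

We will also use the function $\psi_k(x)=x(1-x/k)_+^k$, for which $S(1-S)^k=\psi_k(kS)/k$. For $k\ge2$ and $x\ge0$,
\begin{equation}\label{eq:psi}
|\psi_k'(x)|\le(1+x)e^{-x/2}\le Ce^{-x/4},
\end{equation}
and $\psi_k'(x)\to(1-x)e^{-x}$ locally uniformly as $k\to\infty$.

\subsection{Le Cam's two-point inequality}

The target $I_k$ depends on the sample, so we state the inequality for random targets.

\begin{lemma}\label{lem:lecam}
Let $P_0,P_1$ be probability measures and let $\Hel^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. Let $\Theta_0,\Theta_1$ be functions of a sample of size $k$ with $|\Theta_0-\Theta_1|\ge g$ on an event $E$. Then every estimator $\widehat\Theta$ satisfies
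\[
\E_0|\widehat\Theta-\Theta_0|+\E_1|\widehat\Theta-\Theta_1|\ge g\Big(P_0^k(E)-\sqrt{k\,\Hel^2}\Big).
\]
If $E$ is the whole space, the left side is also at least $\frac g2(1-\Hel^2/2)^{2k}$.
\end{lemma}
\begin{proof}
By the triangle inequality the left side is at least $g\int_E\min(dP_0^k,dP_1^k)$. The total mass of this minimum is at least $1-\sqrt{k\,\Hel^2}$ and at least $\frac12(1-\Hel^2/2)^{2k}$ \citep[Section 2.4]{tsybakov}.
\end{proof}

\section{Estimator theorem}

In this section we state the main result. For a target $\Theta$ let
\[
\err(\Theta)=\inf_{\widehat\Theta}\ \sup_{f\in\cF}\ \E_f\big|\widehat\Theta-\Theta\big| .
\]
The infimum is over all estimators, possibly randomized, that are computed from $X_1,\ldots,X_k$. They may depend on $d,m,s,L$.

\begin{theorem}\label{thm}
Let $d,m\ge1$, $s>0$ and $L\ge L_0(d,m,s)$. Define
\[
\rho=\begin{cases}
1 & \text{if } d<8m-4,\\[2pt]
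(\log k)^{-1/2} & \text{if } d=8m-4,\\[2pt]
k^{-\frac{s}{d+2s}\left(1-\frac{8m-4}{d}\right)} & \text{if } d>8m-4 .
\end{cases}
\]
Then for all large $k$,
\[
\err(I_k)\asymp k^{-1-2/d}\,\rho
\qquad\text{and}\qquad
\err(M)\asymp k^{-2/d}\,\rho^{1/(2m-1)} .
\]
If $m\ge2$, then also $\err(\Delta_{k+1})\asymp k^{-1-2/d}\rho$. The lower bounds remain true when $\cF$ is restricted to $C^\infty$ functions whose partial derivatives of all orders at most $2+s$ are bounded by $L$.
\end{theorem}

By \eqref{eq:size} the mean gain is of order $k^{-1-2/d}$ for every $f\in\cF$, so $\rho$ is the relative error. In the notation \eqref{eq:notation} the three cases are $\alpha<2\ell$, $\alpha=2\ell$ and $\alpha>2\ell$, and in the last one $\rho=R^{\ell-\alpha/2}$. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} proves the lower bounds.

\section{Theorem development}\label{sec:upper}

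If $\alpha<2\ell$, we estimate $I_k$ and $\Delta_{k+1}$ by $0$ and $M$ by $Y_k$, and \eqref{eq:size} gives the upper bounds. For the rest of this section let $\alpha\ge2\ell$. Note that $\rho\ge R^{-\alpha/2}$.

\subsection{Estimator development}

The first half of the sample fixes an origin. Let $k'=\lfloor k/2\rfloor$ and $z=Y_{k'}$, and let the coordinate $t$ stand for the accuracy $z+\delta t$. Define
\[
G(t)=kS(z+\delta t),\qquad
\widehat G(t)=\frac{k}{k-k'}\,\#\{k'<i\le k: X_i>z+\delta t\},\qquad
D=\frac{M-z}{\delta}\ge0 .
\]
We move each atom $\theta$ of the measure in Lemma~\ref{lem:tail} to $(\theta-z)/\delta$, keep its weight, and again call the result $\nu$. Its largest atom is $D$, and \eqref{eq:tail} becomes
\begin{equation}\label{eq:bias}
|G(t)-\Lambda_\nu(t)|\le CR^{-\alpha/2-\gamma}(D-t)_+^{\alpha+\gamma}.
\end{equation}

Next we define a seminorm $N$ that measures the quality of a fit. Let
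\[
N_0(g)=R^{-\alpha/2-1}\int_{-R}^R|g(t)|\,dt .
\]
If $\alpha>2\ell$ we take $N=N_0$. If $\alpha=2\ell$, we fix a polynomial $K$ with $\int_1^2K(u)u^i\,du=\mathbf 1_{i=\ell}$ for $0\le i\le2\ell$. We put $J=\lfloor\log_2\sqrt R\rfloor\asymp\log k$ and $R_j=2^j\sqrt R$, and take $N=N_0+N_1$, where
\[
N_1(g)=\frac1{\sqrt J}\Big|\sum_{j=0}^{J-1}T_j(g)\Big|,
\qquad
T_j(g)=R_j^{-\ell}\int_1^2K(u)\,g(-R_ju)\,du .
\]

Call a measure $\nu'$ a candidate if it is a sum of between $1$ and $m$ point masses with weights in $[1/A,A]$, and its largest atom $D(\nu')$ is nonnegative. Let $\widehat\nu$ be a candidate that minimizes
\[
N(\widehat G-\Lambda_{\nu'})+D(\nu')
\]
to within $1$. For measurability, take the first such candidate in a fixed list of those with rational parameters. Put $\widehat D=D(\widehat\nu)$ and $\widehat S(z+\delta t)=\Lambda_{\widehat\nu}(t)/k$. The estimators are
\[
\widehat I=\int_{Y_k}^\infty\widehat S,\qquad
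\widehat\Delta=\int_0^1\widehat S\,(1-\widehat S)_+^k,\qquad
\widehat M=z+\delta\widehat D .
\]

\subsection{Error bound}

The analysis rests on two lemmas. The first controls the sampling error and the second is deterministic.

\begin{lemma}\label{lem:noise}
Let $W=1+D+N(\widehat G-\Lambda_\nu)$. For every $p\ge2$ we have $\E W^p\le C_p$, uniformly in $k$ and $f\in\cF$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $V\ge1$. Let $\mu$ be a signed measure with at most $\ell+1$ atoms, all in $(-\infty,V]$, and with total variation at most $2mA$. If $N(\Lambda_\mu)\le V$, then for $p\in\{\ell,\alpha\}$ and $|t|\le V$,
\[
\Big|\int(\theta-t)_+^p\,d\mu(\theta)\Big|\le C\rho\,V^{3\alpha}.
\]
\end{lemma}

We first derive the upper bounds of Theorem~\ref{thm}. Since $\nu$ is a candidate, $N(\widehat G-\Lambda_{\widehat\nu})+\widehat D\le W$. Hence $\mu=\nu-\widehat\nu$ has at most $2m=\ell+1$ atoms, none of them above $W$, and $N(\Lambda_\mu)\le2W$. Apply Lemma~\ref{lem:compare} with $p=\alpha$ and $V=2W+|t|$, and add \eqref{eq:bias}. This gives
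\begin{equation}\label{eq:pointwise}
|G(t)-\Lambda_{\widehat\nu}(t)|\le C\rho\,(W+|t|)^{3\alpha+\gamma}\qquad\text{for all }t .
\end{equation}
Both functions vanish for $t\ge W$. Since $Y_k\ge z$,
\[
|\widehat I-I_k|\le\frac\delta k\int_0^W|G-\Lambda_{\widehat\nu}|\,dt\le C\,\frac{\delta\rho}k\,W^{3\alpha+\gamma+1}.
\]
If $t<0$ and $z+\delta t\ge0$, then $G(t)\ge c|t|^\alpha$ by Lemma~\ref{lem:tail}, and $\Lambda_{\widehat\nu}(t)\ge|t|^\alpha/A$ because $\widehat D\ge0$. So \eqref{eq:psi} and \eqref{eq:pointwise} give
\[
|\widehat\Delta-\Delta_{k+1}|
\le C\,\frac{\delta\rho}k\int_{-\infty}^W(W+|t|)^{3\alpha+\gamma}e^{-c(-t)_+^\alpha}\,dt
\le C\,\frac{\delta\rho}k\,W^{3\alpha+\gamma+1}.
\]
Finally apply Lemma~\ref{lem:compare} with $p=\ell$, $t=\min(D,\widehat D)$ and $V=2W$. At most one of $\nu$ and $\widehat\nu$ has mass above $t$, so $|D-\widehat D|^\ell/A\le C\rho W^{3\alpha}$. Thus
\[
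|\widehat M-M|\le C\,\delta\rho^{1/\ell}\,W^{3\alpha/\ell}.
\]
Taking expectations and using Lemma~\ref{lem:noise} proves all three upper bounds. It remains to prove the deterministic lemma.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $\phi(\theta)=(\theta-t)_+^p$. We always have $|\int\phi\,d\mu|\le CV^\alpha$. If $V>R^{1/4}$, then $\rho V^{2\alpha}\ge1$ and we are done. So assume $V\le R^{1/4}$. As $k$ is large, $V\le\sqrt R/2$ and $\sqrt R\le R/2$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[-1/2,\infty)$.

\emph{Step 1: local moments.} Let $Q$ be a monic polynomial of degree $i\le\ell$ with all its roots in $[-R,R]$. We claim that
\begin{equation}\label{eq:moment}
\Big|\int\chi(\theta/R)\,Q(\theta)\,d\mu(\theta)\Big|\le CR^{i-\alpha/2}\,V .
\end{equation}
The function $\varphi(x)=\chi(x)R^{-i}Q(Rx)$ vanishes for $x\le-1$, and each of its derivatives is bounded on $[-1,1]$ independently of $Q$ and $R$. Fix an integer $n>\alpha+2$ and set
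\[
B(y)=\frac1{\Gamma(\alpha+1)\Gamma(n-\alpha-1)}\int_{-1}^y(y-v)^{n-\alpha-2}\varphi^{(n)}(v)\,dv .
\]
Then $|B|\le C$ on $[-1,1]$. For $|x|\le1$, the beta integral and Taylor's formula give
\[
\int_{-1}^1B(y)(x-y)_+^\alpha\,dy=\int_{-1}^x\frac{(x-v)^{n-1}}{(n-1)!}\,\varphi^{(n)}(v)\,dv=\varphi(x).
\]
For $x<-1$ the two outer expressions are both zero. Therefore
\[
\Big|\int\varphi(\theta/R)\,d\mu\Big|=R^{-\alpha}\Big|\int_{-1}^1B(y)\Lambda_\mu(Ry)\,dy\Big|\le CR^{-\alpha/2}N_0(\Lambda_\mu),
\]
which proves \eqref{eq:moment}.

\emph{Step 2: interpolation.} We may assume that $\mu$ has an atom above $t$. Let $\vartheta_0>\cdots>\vartheta_{\ell'}$ be the atoms of $\mu$ in $[-R,V]$, so that $\ell'\le\ell$. Newton's form of the polynomial that interpolates $\phi$ at these points is
\[
P=\sum_{i=0}^{\ell'}\beta_iQ_i,\qquad \beta_i=\phi[\vartheta_0,\ldots,\vartheta_i],\qquad Q_i(\theta)=\prod_{j<i}(\theta-\vartheta_j).
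\]
Since $p\ge\ell$, the derivative $\phi^{(\ell-1)}$ is locally Lipschitz. Hence all divided differences of $\phi$ of order at most $\ell$, at distinct points of $(-\infty,V]$, are bounded by $CV^p$.

We have $\phi(\theta)=\chi(\theta/R)P(\theta)$ at every atom of $\mu$. Indeed, the cutoff equals $1$ for $\theta\ge-R/2$. At atoms in $[-R,-R/2)$ both $\phi$ and $P$ vanish, and below $-R$ both $\phi$ and the cutoff vanish. Thus
\begin{equation}\label{eq:newton}
\int\phi\,d\mu=\sum_{i=0}^{\ell'}\beta_i\int\chi(\theta/R)\,Q_i(\theta)\,d\mu .
\end{equation}
By \eqref{eq:moment} the $i$th term is at most $CV^{p+1}R^{i-\alpha/2}$ in absolute value. As $p+1\le3\alpha$, this proves the lemma when $\alpha>2\ell$.

\emph{Step 3: the threshold.} Let $\alpha=2\ell$. The terms of \eqref{eq:newton} with $i<\ell$ are at most $CV^{p+1}/R$. The term $i=\ell$ is present only if $\vartheta_0,\ldots,\vartheta_\ell$ are all the atoms of $\mu$. There are two cases.

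Suppose that $\vartheta_\ell<-\sqrt R$. Since $\vartheta_0>t\ge-\sqrt R/2$,
\[
|\beta_\ell|=\frac{\big|\phi[\vartheta_0,\ldots,\vartheta_{\ell-1}]-\phi[\vartheta_1,\ldots,\vartheta_\ell]\big|}{\vartheta_0-\vartheta_\ell}\le\frac{CV^p}{\sqrt R}.
\]
By \eqref{eq:moment} the last term is then at most $CV^{p+1}/\sqrt R$.

Otherwise all the atoms lie in $[-\sqrt R,\sqrt R]$, where the cutoff equals $1$. For $u\ge1$ we have $\Lambda_\mu(-R_ju)=\int(\theta+R_ju)^{2\ell}\,d\mu$. By the choice of $K$, it follows that $T_j(\Lambda_\mu)=\binom{2\ell}{\ell}\int\theta^\ell\,d\mu$ for every $j$. The bound $N_1(\Lambda_\mu)\le V$ now gives
\[
\Big|\int\theta^\ell\,d\mu\Big|\le V/\sqrt J .
\]
For $i<\ell$, the coefficient of $\theta^i$ in $Q_\ell$ is at most $CR^{(\ell-i)/2}$ in absolute value, while $|\int\theta^i\,d\mu|\le CR^{i-\ell}V$ by \eqref{eq:moment}. Hence $|\int Q_\ell\,d\mu|\le CV(J^{-1/2}+R^{-1/2})$.

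In both cases \eqref{eq:newton} is at most $CV^{p+1}/\sqrt{\log k}$ in absolute value, which proves the lemma.
\end{proof}

\section{Lower bound}\label{sec:lower}

We now show that none of the three estimators can be improved in order. We construct two smooth functions whose accuracies are hard to tell apart but whose gains differ. The first lemma, which is standard for mixtures, chooses the heights and the widths of their peaks.

\begin{lemma}\label{lem:pair}
For each integer $1\le r\le\ell$ there are probability measures $\pi_0,\pi_1$ on $[0,1]$, with $m$ atoms each, whose moments agree in all orders below $r$ and differ in order $r$. If $r=\ell$, they have no common atom.
\end{lemma}
\begin{proof}
Consider the map $(w,a)\mapsto(\sum_{j=1}^mw_ja_j^i)_{i=0}^{\ell}$ from $\mathbb R^{2m}$ to itself, at a point with $w_j=1/m$ and distinct $a_j\in(0,1)$. A left null vector of its Jacobian gives a polynomial of degree at most $2m-1$ with a double zero at each $a_j$. So the Jacobian is nonsingular, and by the inverse function theorem we can change the moment of order $r$ alone. If $r=\ell$ and an atom were shared, then $\pi_1-\pi_0$ would have at most $\ell$ atoms and vanishing moments of orders $0,\ldots,\ell-1$. The Vandermonde determinant would then force $\pi_1=\pi_0$.
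\end{proof}

More generally, fix two probability measures $\pi_0,\pi_1$ on $[0,1]$, each a sum of at most $m$ point masses, whose moments agree in all orders below some $r\ge1$. For $\tau>0$ and $b\in\{0,1\}$ let
\[
U_b(v)=\int(v+\tau a)_+^\alpha\,d\pi_b(a),\qquad \kappa_i=\int a^i\,d(\pi_1-\pi_0).
\]
For $v\ge2\tau$ the binomial series gives
\begin{equation}\label{eq:series}
(U_1-U_0)(v)=\sum_{i\ge r}\binom\alpha i\kappa_i\tau^iv^{\alpha-i},
\qquad
\big|(U_1-U_0)^{(j)}(v)\big|\le C_j\tau^rv^{\alpha-r-j}\quad(j\ge0).
\end{equation}
Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The next lemma turns the two measures into functions of the hyperparameters.

\begin{lemma}\label{lem:realize}
There is $L_0$, depending only on $d,m,s,\pi_0,\pi_1$, such that the following holds for all large $k$ and all $\tau>0$ with $\tau^r\le R^{r-\alpha/2}$. There are $C^\infty$ functions $f_0,f_1\in\cF(d,m,s,L_0)$, whose partial derivatives of orders at most $2+s$ are bounded by $L_0$, such that
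\[
\max f_b=\tfrac12+\delta\tau\max\operatorname{supp}\pi_b ,
\]
and the functions $G_b(v)=k\,P\big(f_b(h_1)>\frac12-\delta v\big)$ satisfy
\begin{align*}
&G_0=U_0\quad\text{and}\quad G_1=U_0+\zeta(v/R)\,(U_1-U_0) &&\text{for }v\le2R,\\
&G_0=G_1 &&\text{for }v\ge2R .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}\label{lem:hel}
The laws $P_b$ of $f_b(h_1)$ satisfy
\[
k\,\Hel^2\le C\tau^\alpha+C\tau^{2r}\int_{2\tau}^{2R}v^{\alpha-1-2r}\,dv .
\]
\end{lemma}
\begin{proof}
The function $G_b/k$ is the distribution function of the depth $v=(\frac12-X_1)/\delta$. The region $v\le2\tau$ has mass at most $(3\tau)^\alpha/k$ under each law, and the two laws agree on $v\ge2R$. In between, $G_0'\ge cv^{\alpha-1}$, and $|G_1'-G_0'|\le C\tau^rv^{\alpha-1-r}$ by \eqref{eq:series}. Now use $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$.
\end{proof}

We will take the pair of Lemma~\ref{lem:pair} with either $r=\ell$ or $\alpha/2<r\le\ell$, and put
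\[
\tau=\epsilon\rho^{1/r}
\]
for a small constant $\epsilon\in(0,1)$. In each case $\rho\le R^{r-\alpha/2}$, so Lemma~\ref{lem:realize} applies. For $k$ large in terms of $\epsilon$, Lemma~\ref{lem:hel} gives
\begin{equation}\label{eq:small}
k\,\Hel^2\le
\begin{cases}
C\tau^\alpha=C\epsilon^\alpha & \text{if } r>\alpha/2,\\
C\tau^\alpha\big(1+\log(R/\tau)\big)\le C\epsilon^\alpha & \text{if } r=\ell=\alpha/2,\\
C\tau^\alpha+C\tau^{2\ell}R^{\alpha-2\ell}\le C\epsilon^{2\ell} & \text{if } r=\ell<\alpha/2,
\end{cases}
\end{equation}
where $C$ does not depend on $\epsilon$. So $k\,\Hel^2$ is as small as we wish, and it remains to separate the targets.

\begin{lemma}
$\err(M)\ge c\,\delta\rho^{1/\ell}$.
\end{lemma}
\begin{proof}
Take $r=\ell$. The largest atoms of $\pi_0$ and $\pi_1$ differ, so $|\max f_0-\max f_1|\ge c\delta\tau$. Fix $\epsilon$ so that $k\,\Hel^2\le1/4$ and apply Lemma~\ref{lem:lecam}.
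\end{proof}

For the two gains we take
\[
r=\min\{\ell,\lfloor\alpha/2\rfloor+1\}.
\]
Then $r<\alpha+1$, so $\kappa=\binom\alpha r\kappa_r$ is nonzero and $v^{\alpha-r}$ is integrable at $0$. Consider the joint limit $\tau\to0$, $k\to\infty$. Lemma~\ref{lem:realize} and \eqref{eq:series} give three facts:
\begin{enumerate}
\item[(i)] $G_1=G_0$ outside $[-\tau,2R]$, and $\int_{-\tau}^{2\tau}|G_1-G_0|\,dv\le C\tau^{\alpha+1}=o(\tau^r)$.
\item[(ii)] On $[2\tau,2R]$ we have $|G_1-G_0|\le C\tau^rv^{\alpha-r}$ and $G_0,G_1\ge v^\alpha$.
\item[(iii)] For each fixed $v>0$, $G_b(v)\to v^\alpha$ and $\tau^{-r}(G_1-G_0)(v)\to\kappa v^{\alpha-r}$.
\end{enumerate}
Since $\tau\le\epsilon$, any term that is $o(1)$ in this limit can be made small by first fixing a small $\epsilon$ and then taking $k$ large.

\begin{lemma}
$\err(I_k)\ge c\,\delta\rho/k$.
\end{lemma}
\begin{proof}
Let $y=(\frac12-Y_k)/\delta$ and let $E$ be the event $1\le y\le2$. By (iii),
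\[
P_0^k(E)=\big(1-G_0(1)/k\big)^k-\big(1-G_0(2)/k\big)^k\to e^{-1}-e^{-2^\alpha}>0 .
\]
Write $I_k^{(b)}$ for the gain computed under $f_b$. By (i)--(iii) and dominated convergence, uniformly on $E$,
\[
I_k^{(1)}-I_k^{(0)}=\frac\delta k\int_{-\tau}^y(G_1-G_0)\,dv
=\frac{\delta\tau^r}k\Big(\kappa\,\frac{y^{\alpha+1-r}}{\alpha+1-r}+o(1)\Big).
\]
Here $\tau^r=\epsilon^r\rho$. For small fixed $\epsilon$, the claim follows from \eqref{eq:small} and Lemma~\ref{lem:lecam}.
\end{proof}

\begin{lemma}
If $m\ge2$, then $\err(\Delta_{k+1})\ge c\,\delta\rho/k$.
\end{lemma}
\begin{proof}
Under $f_b$ the target is $\Delta^{(b)}=\frac\delta k\int_{\mathbb R}\psi_k(G_b(v))\,dv$. By (ii) and \eqref{eq:psi}, for $v\ge2\tau$,
\[
\tau^{-r}|\psi_k(G_1)-\psi_k(G_0)|\le Cv^{\alpha-r}e^{-v^\alpha/4}.
\]
So (i), (iii) and dominated convergence give
\[
\frac{k}{\delta\tau^r}\big(\Delta^{(1)}-\Delta^{(0)}\big)\to
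\kappa\int_0^\infty v^{\alpha-r}(1-v^\alpha)e^{-v^\alpha}\,dv
=\kappa\,\frac{r-1}{\alpha^2}\,\Gamma\Big(\frac{\alpha+1-r}\alpha\Big).
\]
If $d\ge4$ then $r\ge2$, the limit is nonzero, and \eqref{eq:small} and Lemma~\ref{lem:lecam} finish the proof.

If $d\le3$ then $\rho=1$, and we use a different pair. Let $\pi_0$ be the unit mass at $1$, let $\pi_1$ be uniform on $\{0,1\}$, and let $\tau$ be a large constant. Since $r=1>\alpha/2$, Lemmas~\ref{lem:realize} and~\ref{lem:hel} apply for large $k$ and give $k\,\Hel^2\le C\tau^\alpha$. Put $\psi(x)=xe^{-x}$ and shift $v$ by $\tau$. As $k\to\infty$, dominated convergence gives
\[
\frac k\delta\big(\Delta^{(1)}-\Delta^{(0)}\big)\to
\int_0^\infty\Big[\psi\big(\tfrac12v^\alpha+\tfrac12(v-\tau)_+^\alpha\big)-\psi(v^\alpha)\Big]dv .
\]
As $\tau\to\infty$ this tends to $(2^{1/\alpha}-1)\int_0^\infty\psi(v^\alpha)\,dv>0$. Fix a $\tau$ for which it is positive and use the second bound of Lemma~\ref{lem:lecam}.
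\end{proof}

We used at most three pairs $(\pi_0,\pi_1)$, all determined by $d$ and $m$, so $L_0$ depends only on $d,m,s$. This completes the proof of Theorem~\ref{thm}. Dividing by the sizes in \eqref{eq:size} gives the threshold.

\begin{conclusion}
For every $s>0$ and $L\ge L_0$, each of the following statements about estimators computed from the accuracies holds if and only if $d\ge8m-4$:
\[
\inf_{\widehat I}\sup_{f\in\cF}\frac{\E_f|\widehat I-I_k|}{\E_fI_k}\to0,
\qquad\qquad
\inf_{\widehat M}\sup_{f\in\cF}\frac{\E_f|\widehat M-M|}{\E_f[M-Y_k]}\to0 .
\]
\end{conclusion}

The estimators of \citet{navon} and \citet{lourie25} discard the sampled hyperparameters, so the lower bound applies to them. The next proposition shows that this choice is what causes the threshold.

\begin{proposition}\label{prop}
For all $d$ and $m$, there is an estimator computed from the pairs $(h_i,X_i)_{i\le k}$ with
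\[
\sup_{f\in\cF}\E_f|\widehat I-I_k|\le C\Big(\frac{\log k}k\Big)^{1+(2+s)/d}.
\]
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

Up to logarithms its relative error is $k^{-s/d}$. This is smaller than $\rho$ by a power of $k$ in every dimension.

\section{Conclusion}

We found the minimax error of estimating the gain of random search from its accuracies, for functions with at most $m$ nondegenerate peaks near the top. The error is of order
\[
k^{-1-2/d}\rho ,
\]
and it is of smaller order than the gain exactly when $d\ge8m-4$. The same condition decides whether the best attainable accuracy can be estimated at a faster rate than by the best accuracy observed. Above the threshold, that rate tends to the smooth mixture rate $k^{-1/(4m-2)}$ as $s\to\infty$.

These are worst-case statements: the hard functions depend on $k$, and their peaks differ in height by $O(k^{-2/d})$. Our estimators use the parameters of the class, and we have not studied their running time. Adapting to unknown $d$ and $m$, and allowing training noise, remain open.

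\appendix

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\omega_d$ be the volume of the unit ball. The ellipsoid $\{q_j<v\}$ has volume $w_jv_+^\alpha$, where $\omega_dL^{-\alpha}\le w_j\le\omega_dL^\alpha$. Let $\nu$ be the sum of the masses $w_j$ at the points $\theta_j$. By \eqref{eq:growth}, $M=\max_j\theta_j$.

Put $v_j=(\theta_j-t)_+$. By \eqref{eq:growth}, the set $\{f>t\}$ is covered by the open balls $B_j$ with centers $x_j$ and radii $\sqrt{Lv_j}$. This gives $S(M-u)\le Cu^\alpha$. If $M-t\le1/(4L^3)$, the balls are disjoint and lie in $\cH$. On $B_j$ the right side of \eqref{eq:taylor} is at most $Cv_j^{1+\gamma}$, so
\[
\{x:q_j(x-x_j)<v_j-Cv_j^{1+\gamma}\}\ \subset\ \{f>t\}\cap B_j\ \subset\ \{x:q_j(x-x_j)<v_j+Cv_j^{1+\gamma}\}.
\]
The middle set therefore has volume $w_jv_j^\alpha+O(v_j^{\alpha+\gamma})$, and summing over $j$ gives \eqref{eq:tail}. If $M-t>1/(4L^3)$, then $S(t)$ and $\Lambda_\nu(t)$ are each at most $C(M-t)^{\alpha+\gamma}$.

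Since $\Lambda_\nu(M-u)\ge u^\alpha/A$, \eqref{eq:tail} gives $S(M-u)\ge cu^\alpha$ for $u$ below a constant. Monotonicity extends this to $u\le1$.

As $M-Y_k\le1$, the first claim in \eqref{eq:size} follows from $P(M-Y_k>u)\le(1-S(M-u))^k$. For the other two, write
\[
\E[M-Y_k]=\int_0^M\big(1-S(M-u)\big)^k\,du,\qquad
\Delta_{k+1}=\int_0^MS(M-u)\big(1-S(M-u)\big)^k\,du .
\]
Condition \eqref{eq:growth} at a boundary point shows that $M\ge L^{-3}$. Now insert $S(M-u)\asymp u^\alpha$, and for the lower bounds keep only $0\le u\le\delta$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By \eqref{eq:size} applied to $k'$ observations, every moment of $D$ is bounded. Condition on these observations and let $\|\cdot\|_p$ be the conditional $L^p$ norm. It suffices to show that $\|N(\widehat G-\Lambda_\nu)\|_p\le C_p(1+D)^{\alpha+\gamma}$. We use the moment form of Bernstein's inequality: independent variables with $|\xi_i|\le B$ satisfy
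\[
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|_p\le C_p\Big(\Big(\sum_i\E\xi_i^2\Big)^{1/2}+B\Big).
\]

Let $|t|\le R$. The conditional mean of $\widehat G(t)$ is $G(t)$, and $G(t)\le C(1+D)^\alpha R^\alpha$ by Lemma~\ref{lem:tail}. Hence
\[
\|\widehat G(t)-G(t)\|_p\le C_p(1+D)^{\alpha/2}R^{\alpha/2}.
\]
By \eqref{eq:bias}, $|G(t)-\Lambda_\nu(t)|\le C(1+D)^{\alpha+\gamma}R^{\alpha/2}$. Minkowski's integral inequality gives the required bound for $N_0$.

Now let $\alpha=2\ell$. With $Z_i=(X_i-z)/\delta$,
\[
T_j(\widehat G)=\frac k{k-k'}\sum_{k'<i\le k}g_j(Z_i),
\qquad
g_j(x)=R_j^{-\ell}\int_1^2K(u)\,\mathbf 1_{x>-R_ju}\,du .
\]
Because $\int_1^2K=0$, the function $g_j$ vanishes outside $(-2R_j,-R_j)$, and these intervals are disjoint. Also $|g_j|\le CR_j^{-\ell}$, so
\[
k\,\E\Big(\sum_jg_j(Z_i)\Big)^2=\sum_jk\,\E g_j(Z_i)^2\le C\sum_jR_j^{-2\ell}G(-2R_j)\le CJ(1+D)^\alpha .
\]
Bernstein's inequality gives $\|N_1(\widehat G-G)\|_p\le C_p(1+D)^{\alpha/2}$. Finally, \eqref{eq:bias} gives
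\[
|T_j(G-\Lambda_\nu)|\le C(1+D)^{\alpha+\gamma}(R_j/R)^{\ell+\gamma}.
\]
These bounds form a geometric series and $R_j\le R$, so $N_1(G-\Lambda_\nu)\le C(1+D)^{\alpha+\gamma}$.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
In this proof constants depend only on $d,m,s,\pi_0,\pi_1$. Put $\eta=\tau\delta$ and $\lambda=R\delta$. Then $\lambda\to0$, and the hypothesis on $\tau$ reads
\begin{equation}\label{eq:hyp}
(\eta/\lambda)^r\le\lambda^\gamma .
\end{equation}

\emph{Volumes.} Let $\pi_b$ have positive masses $w_{bj}$ at the points $a_{bj}$. Define $V_{bj}(u)=w_{bj}(u+\eta a_{bj})_+^\alpha$, except that to $V_{11}$ we add the correction
\[
\big(1-\zeta(u/\lambda)\big)\,k^{-1}(U_0-U_1)(u/\delta).
\]
Then for all $v$,
\begin{equation}\label{eq:volumes}
k\sum_jV_{0j}(\delta v)=U_0(v),\qquad
k\sum_jV_{1j}(\delta v)=U_0(v)+\zeta(v/R)(U_1-U_0)(v).
\end{equation}

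\emph{One peak.} Fix $b$ and $j$, write $V,w,a$ for $V_{bj},w_{bj},a_{bj}$, and put $y=u+\eta a$. For $y\ge0$ we can write $V(u)=wy^\alpha(1+e(y))$, where $e$ is smooth and vanishes for $y\le\lambda$. By \eqref{eq:series}, $|e^{(i)}(y)|\le C_i\eta^ry^{-r-i}$ for all $i\ge0$. Since $\eta/\lambda\to0$ by \eqref{eq:hyp}, $e$ is uniformly small. So $V(u)=w\sigma(y)^\alpha$, where $\sigma(y)=y(1+e(y))^{1/\alpha}$, and the $i$th derivative of $\sigma(y)-y$ is $O(\eta^ry^{1-r-i})$.

For large $k$ we have $1/2\le\sigma'\le2$, so $\sigma$ is a diffeomorphism of $[0,\infty)$. Write its inverse as $\xi\mapsto\xi+g(\xi)$. Then $g=0$ on $[0,\lambda]$. Repeated differentiation of $\sigma(\xi+g(\xi))=\xi$ gives, for $\xi\ge\lambda$,
\[
|g^{(i)}(\xi)|\le C_i\eta^r\xi^{1-r-i}\le C_i\xi^{1+\gamma-i},
\]
where the last step uses \eqref{eq:hyp}. Let $q(x)=(\omega_d/w)^{1/\alpha}|x|^2$, with $\omega_d$ the volume of the unit ball, and define on $\mathbb R^d$
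\[
u_{bj}(x)=-\eta a+q(x)+g(q(x)).
\]
This function is smooth. For $y=u+\eta a\ge0$, the set $\{u_{bj}<u\}=\{q<\sigma(y)\}$ is a ball of volume $w\sigma(y)^\alpha=V(u)$, and for $y<0$ it is empty. The bound $\sigma'\le2$ and the chain rule give
\begin{equation}\label{eq:peak}
u_{bj}(x)\ge-\eta a+q(x)/2,\qquad \big|\nabla^i[g(q(x))]\big|\le C_i|x|^{2+s-i}\quad(i\ge0).
\end{equation}

\emph{Gluing.} Fix $m$ disjoint closed balls $B_j$ in the interior of $\cH$, with centers $x_j$. By \eqref{eq:peak} there is a constant $u_*\in(0,1/4)$ such that, for large $k$, $u_{bj}(x-x_j)>u_*$ near the boundary of $B_j$. Fix a smooth nondecreasing $\Psi$ with $\Psi(u)=u$ for $u\le u_*/2$ and $\Psi(u)=u_*$ for $u\ge u_*$. Using one ball for each point mass of $\pi_b$, set
\[
f_b(x)=\tfrac12-\Psi\big(u_{bj}(x-x_j)\big)\ \text{ on }B_j,
\qquad
f_b(x)=\tfrac12-u_*\ \text{ elsewhere}.
\]
Then $f_b$ is $C^\infty$, takes values in $[0,1]$, and has peak heights $\frac12+\eta a_{bj}$. By \eqref{eq:peak} its derivatives of orders at most $2+s$ are bounded by a constant.

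The set where $u_{bj}(x-x_j)\le u_*/2$ contains a ball of constant radius around $x_j$. On this set \eqref{eq:peak} gives \eqref{eq:growth}, and gives \eqref{eq:taylor} for the index $j$. Outside it, \eqref{eq:taylor} holds for large $L_0$ because its left side is bounded. Outside all these sets $f_b\le\frac12-u_*/2$, which gives \eqref{eq:growth} once $L_0\ge2d/u_*$. So $f_b\in\cF(d,m,s,L_0)$.

Finally, $f_b(h_1)=\frac12-\Psi(Z_b)$, where $Z_b\le u_*$ and $P(Z_b<u)=\sum_jV_{bj}(u)$ for $u\le u_*$. By \eqref{eq:volumes}, the laws of $Z_0$ and $Z_1$ agree on $[2\lambda,u_*]$. For large $k$ we have $2\lambda<u_*/2$, so $\Psi$ is the identity on a neighborhood of $(-\infty,2\lambda]$. The formulas for $G_0$ and $G_1$ follow.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\varepsilon=(C_1\log k/k)^{1/d}$. If $C_1$ is large, a union bound over a grid shows that with probability at least $1-\varepsilon^{d+2+s}$, every point of $\cH$ is within $\varepsilon$ of some $h_i$. Fix a sequence in $\cF$ that is dense in the uniform norm, and let $g$ be its first member with $\max_i|g(h_i)-X_i|\le\varepsilon^{2+s}$. We estimate $I_k=\int_{\cH}(f-Y_k)_+$ by $\int_{\cH}(g-Y_k)_+$. Both lie in $[0,1]$, so it suffices to bound the error on the event above.

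Apply \eqref{eq:taylor} at the sample point nearest to each peak. It shows that all peaks of $f$ and $g$ have height at most $Y_k+O(\varepsilon^2)$. By \eqref{eq:growth}, a point where either function is at least $Y_k-O(\varepsilon^2)$ lies within $O(\varepsilon)$ of a peak of that function. In particular $\Omega=\{f>Y_k\}\cup\{g>Y_k\}$ has volume $O(\varepsilon^d)$.

Let $x\in\Omega$, say $f(x)>Y_k$; the other case is symmetric. By \eqref{eq:growth}, $x$ is within $O(\varepsilon)$ of a peak of $f$ that is higher than $Y_k$. At the sample point nearest to $x$, the function $f$ is then at least $Y_k-O(\varepsilon^2)$, and so is $g$. Hence $x$ is also within $O(\varepsilon)$ of a peak of $g$.

Let $B\subset\cH$ be the closed ball of radius $20\varepsilon$ around $x$. By \eqref{eq:taylor}, $f-g=P+O(\varepsilon^{2+s})$ on $B$ for a polynomial $P$ of degree at most $2$. Thus $P=O(\varepsilon^{2+s})$ at the sample points in $B$, and every point of $B$ is within $2\varepsilon$ of one of them. A polynomial of degree $n$ that is bounded by $1$ on the unit ball has gradient of norm at most $n^2$ there \citep{kellogg}. Therefore
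\[
\sup_B|P|\le C\varepsilon^{2+s}+2\varepsilon\cdot\frac4{20\varepsilon}\sup_B|P| ,
\]
so $|f(x)-g(x)|\le C\varepsilon^{2+s}$. The error of the estimator is at most $\int_\Omega|f-g|\le C\varepsilon^{d+2+s}$.
\end{proof}

\end{document}
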